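# Cyclic Hybrid Steepest Descent for Triple Hierarchical Problems with Freely Varying Inner Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cyclic steepest-descent algorithm of Ceng, Liao, Pang and Wen for triple hierarchical problems in Hilbert space. The step sizes of its equilibrium, inclusion and gradient-projection steps may vary arbitrarily in compact subintervals of their usual ranges. The outer parameters $\rho_n\to0$ and $\alpha_n=o(\rho_n)$ vary slowly, and nothing is assumed about the iterates. If the hierarchical problem over the cycles of the mappings is solvable and a local error bound of order $q$ holds, the iterates approach its solution strongly whenever $\rho_n^{(4q-2)/(4q-3)}=o(\alpha_n)$. This condition is also necessary for convergence on the whole class. For constant inner step sizes the exact exponent is $2q/(2q-1)$. Without an error bound, convergence holds if $\alpha_n/\rho_n\to0$ slowly enough, depending on the problem. When the feasible set is nonempty, the limit solves the original problem for all solvable choices of objective operators exactly when the barycenter of every cycle is feasible. This criterion is strictly weaker than Bauschke's condition.

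## 1. Introduction

Let $H$ be a real Hilbert space. For a nonempty closed convex set $D\subset H$, write $P_D$ for the nearest point map and $d(\cdot,D)$ for the distance to $D$. For $A:H\to H$, put
$$\mathrm{VI}(D,A)=\{x\in D:\langle Ax,y-x\rangle\ge0\ \ \forall y\in D\}.$$

Three kinds of constraints on a nonempty closed convex set $C$ will appear. The generalized mixed equilibrium problem (GMEP) of Peng and Yao [2] asks for $x\in C$ with
$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Bx,y-x\rangle\ge0\qquad\forall y\in C.$$
Here $B$ is inverse strongly monotone, $\varphi$ is convex and lower semicontinuous, and conditions (A1)–(A4) and (B1) or (B2) of [1] hold. A variational inclusion asks for $x\in C$ with $0\in Bx+Rx$, where $B$ is inverse strongly monotone and $R$ is maximal monotone with domain $C$. The convex minimization problem (CMP) asks for a minimizer of a convex function $f$ on $C$. As in the proof in [1], we take $\nabla f$ to be $1/L$-inverse strongly monotone.

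Let $E$ be the set of common solutions of finitely many GMEPs, finitely many variational inclusions and one CMP. The following triple hierarchical constrained optimization problem is of the type introduced by Iiduka (see [3]).

**Problem I.** Let $S_1,\dots,S_N:H\to H$ be nonexpansive. Let $A_1:H\to H$ be inverse strongly monotone, and let $A_2:H\to H$ be $\beta$-strongly monotone and $\kappa$-Lipschitz. With $F=E\cap\bigcap_i\mathrm{Fix}(S_i)$,
$$\text{find } x^*\in \mathrm{VI}(\mathrm{VI}(F,A_1),A_2).$$

In 2014, Ceng, Liao, Pang and Wen [1] adapted the cyclic methods of [4–6] to this problem:
$$y_n=S_{[n+1]}(I-\rho_nA_1)Q_nx_n,\qquad x_{n+1}=y_n-\mu\alpha_nA_2y_n. \tag{1}$$
Here $0<\mu<2\beta/\kappa^2$, and $[n]\in\{1,\dots,N\}$ is congruent to $n$ modulo $N$. The map $Q_n$ performs one forward–backward step for each problem defining $E$. We call the step sizes in $Q_n$ the *inner step sizes*. Besides conditions on $\alpha_n$ and $\rho_n$, the proof of $x_n\to x^*$ in [1, Theorem 18] assumes:

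- **(H1)** $\bigcap_i\mathrm{Fix}(S_i)\subset E$, so that the constraints defining $E$ are redundant.
- **(H2)** Bauschke's condition [4], which, in the order in which (1) applies the mappings, reads $\mathrm{Fix}(S_N\cdots S_1)=\bigcap_i\mathrm{Fix}(S_i)$.
- **(H3)** The changes of each inner step size over $N$ iterations are summable or $o(\alpha_{n+N})$.
- **(H4)** $\rho_n\le\alpha_n$, and both $\|x_n-y_n\|$ and the length of the gradient-projection step are $o(\rho_n)$.

Hypothesis (H4) concerns the unknown iterates, and it can hold only if $A_2x^*=0$ (Remark 16).

Conditions that can be checked in advance are known in the opposite regime $\alpha_n=o(\rho_n)$. Following Cabot [7], Maingé and Moudafi [8] and Marino and Xu [9] treated a related scheme with one mapping $S$ and no inner steps. They used an error bound $d(x,\mathrm{Fix}(S))^q\le c\|x-Sx\|$ and the condition $\rho_n^{1+1/q}=o(\alpha_n)$. Shafiei, Kungurtsev and Marecek [10] obtain convergence and rates for finite-dimensional trilevel problems with fixed inner step sizes. For recent bilevel results under Attouch–Czarnecki conditions, see [11]. With two levels and strongly nonexpansive mappings, conditions like (H3) are known to be unnecessary [12]. These results do not cover freely varying inner steps combined with merely nonexpansive mappings.

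We remove (H1), (H3) and (H4), and replace (H2) by a necessary and sufficient condition. The inner step sizes stay in compact subintervals of their usual ranges, and the outer parameters satisfy:

- **(P1)** $\alpha_n,\rho_n>0$, $\ \rho_n\to0$, $\ \varepsilon_n:=\alpha_n/\rho_n\to0$, and $\sum_n\alpha_n=\infty$.
- **(P2)** $|\alpha_{n+1}/\alpha_n-1|+|\rho_{n+1}/\rho_n-1|=O(\alpha_n)$.

Theorem 10 shows that (1) approaches the solution of a hierarchical problem over cycles, provided that problem is solvable and $\varepsilon_n\to0$ slowly enough. Theorem 11 decides when this cycle is the point $x^*$. Under a local error bound of order $q$, Theorems 10 and 12 give the exact condition for convergence on the whole class:

| inner step sizes | necessary and sufficient condition |
|---|---|
| constant | $\rho_n^{2q/(2q-1)}=o(\alpha_n)$ |
| freely varying | $\rho_n^{(4q-2)/(4q-3)}=o(\alpha_n)$ |

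Thus free variation costs nothing when $q=1$. When $q>1$, alternating between two step sizes can destroy convergence although every admissible constant choice converges.

Sufficiency in the first row is close in spirit to [8, 9]. The main new points are the second row and Theorem 11. We borrow the product-space description of cycles (see [13]) and the comparison of an explicit iteration with an implicit path [14, 15]. We also use a telescoping correction of a Lyapunov function, a device from stochastic approximation [16].

## 2. Preliminaries

For a maximal monotone operator $M$, write $J_M=(I+M)^{-1}$. Put $G=\mu A_2$. The letter $K$ denotes positive constants that may change from line to line.

**Definition 1.** A mapping $B$ is *$\eta$-inverse strongly monotone* ($\eta$-ism), where $\eta>0$, if $\langle Bx-By,x-y\rangle\ge\eta\|Bx-By\|^2$ for all $x,y$ in its domain. Equivalently, $I-2\eta B$ is nonexpansive.

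**Lemma 2** (see [17] for (i)–(iii) and [5, 6] for (iv)). *Let $R$ be maximal monotone, $B:H\to H$ be $\eta$-ism, and $A:H\to H$ be monotone and Lipschitz.*

(i) *$R+B$ is maximal monotone, and $J_R$ and $I-J_R$ are $1$-ism. If $x_k\rightharpoonup x$ and $Ax_k\to0$, then $Ax=0$.*

(ii) *If $0<\lambda<2\eta$ and $0<\gamma\le2-\lambda/(2\eta)$, then $I+\gamma(J_{\lambda R}(I-\lambda B)-I)$ is nonexpansive. Its fixed points are the zeros of $R+B$.*

(iii) *For nonempty closed convex $D$, we have $\mathrm{VI}(D,A)=\{x\in D:\langle Ap,x-p\rangle\le0\ \forall p\in D\}$. This set is closed and convex, and it is a singleton if $A$ is strongly monotone.*

(iv) *There is $\tau\in(0,1]$ such that $I-\alpha G$ is $(1-\tau\alpha)$-Lipschitz for all $\alpha\in[0,1]$.*

We first put all the constraints in one form.

**Proposition 3.** *The problems defining $E$ can be written as $0\in M_jx$, $j=1,\dots,m$, where $M_j=R_j+B_j$, $R_j$ is maximal monotone and $B_j:H\to H$ is $\eta_j$-ism. The map $Q_n$ of [1] is*
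$$Q_n=T_{m,n}\cdots T_{1,n},\qquad T_{j,n}=I+\gamma_{j,n}\big(J_{\lambda_{j,n}R_j}(I-\lambda_{j,n}B_j)-I\big). \tag{2}$$
*If each sequence $(\lambda_{j,n})_n$ lies in a compact subinterval of $(0,2\eta_j)$, then there is $\chi>0$ such that*
$$\lambda_{j,n}\ge\chi,\qquad 1\le\gamma_{j,n}\le2-\frac{\lambda_{j,n}}{2\eta_j}-\chi\qquad\text{for all }j,n. \tag{3}$$

*Proof.* For a GMEP, following [18], define for $x\in C$
$$Rx=\{v:\Theta(x,y)+\varphi(y)-\varphi(x)\ge\langle v,y-x\rangle\ \ \forall y\in C\}.$$
This operator is monotone because $\Theta(x,y)+\Theta(y,x)\le0$. By definition, the equilibrium resolvent $T_r^{(\Theta,\varphi)}$ is $(I+rR)^{-1}$. It is defined on all of $H$ by [1, Proposition 3], so $R$ is maximal. For GMEPs and inclusions, $\gamma_{j,n}=1$.

For the CMP, take $B=\nabla f$ and let $R$ be the normal cone operator of $C$. The step used in [1] has $\gamma=4/(2+\lambda L)$. For $0<\lambda<2/L$ we have $\gamma>1$ and
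$$2-\frac{\lambda L}2-\gamma=\frac{\lambda L(2-\lambda L)}{2(2+\lambda L)}>0.$$
Compactness gives (3).

An operator $B_j$ given only on $C$ is extended to $H$ by applying Kirszbraun's theorem to $I-2\eta_jB_j$. This changes neither $M_j$ nor the iterates. ∎

**Definition 4.** Inner steps of the form (2) are *admissible* if (3) holds for some $\chi>0$. They are *constant* if $\lambda_{j,n}$ and $\gamma_{j,n}$ do not depend on $n$.

From now on the inner steps are admissible. Given $x$ and $n$, put $z_0=x$ and
$$\bar z_j=J_{\lambda_{j,n}R_j}(I-\lambda_{j,n}B_j)z_{j-1},\qquad z_j=T_{j,n}z_{j-1},\qquad e_n(x)=\sum_{j=1}^m\|z_{j-1}-\bar z_j\|.$$

**Lemma 5.** *Let $x,w\in H$ and $p\in E$. Put $e=e_n(x)$ and $\Delta^Q=\|x-p\|^2-\|Q_nx-p\|^2$. Then, with $K$ depending only on $m$, $\chi$ and the $\eta_j$:*

(i) *$\|x-Q_nx\|\le2e$, $\ \|x-J_{M_j}x\|\le Ke$, and $e^2\le K\Delta^Q$;*

(ii) *$\langle w-J_{M_j}w,x-w\rangle\le K(\Delta^Q+e\|w-p\|)$.*

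*Proof.* Since $\gamma_{j,n}\le2$, all the points $z_j$ and $\bar z_j$ lie within $2e$ of $x$. Fix $j$, drop the indices from the operators and parameters, and put $s=z_{j-1}-\bar z_j$.

The vector $v'=s/\lambda-Bz_{j-1}+B\bar z_j$ belongs to $M\bar z_j$, and $\|v'\|\le Ke$. The nonexpansive map $I-J_M$ sends $\bar z_j+v'$ to $v'$. Hence
$$\|x-J_Mx\|\le\|x-\bar z_j\|+2\|v'\|\le Ke.$$

Now let $v\in Mu$. Monotonicity of $R$ gives
$$\langle s/\lambda-Bz_{j-1}+Bu-v,\ \bar z_j-u\rangle\ge0.$$
Moreover,
$$\langle Bz_{j-1}-Bu,\bar z_j-u\rangle\ge\eta\|Bz_{j-1}-Bu\|^2-\|Bz_{j-1}-Bu\|\|s\|\ge-\frac{\|s\|^2}{4\eta},$$
and
$$\Delta_j:=\|z_{j-1}-p\|^2-\|z_j-p\|^2=2\gamma\langle s,\bar z_j-p\rangle+\gamma(2-\gamma)\|s\|^2.$$
Together with (3), these three relations yield
$$2\lambda\langle v,\bar z_j-u\rangle+\chi\|s\|^2\le\Delta_j/\gamma+2\langle s,p-u\rangle. \tag{4}$$
The choice $(u,v)=(p,0)$ gives $\Delta_j\ge\chi\|s\|^2$. Since $\Delta^Q=\sum_j\Delta_j$, this proves (i) and shows that $0\le\Delta_j\le\Delta^Q$.

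For (ii), take $u=J_Mw$ and $v=w-u$. Both $\|v\|$ and $\|u-p\|$ are at most $\|w-p\|$, and
$$\langle v,x-w\rangle\le\langle v,x-u\rangle\le\langle v,\bar z_j-u\rangle+2e\|v\|.$$
Now apply (4). ∎

In Lemmas 6 and 8 we take $N=1$, write $S=S_1$, and assume $F\neq\emptyset$. Define the residual
$$r(x)=\|x-Sx\|+\sum_{j=1}^m\|x-J_{M_j}x\|. \tag{5}$$
We use one of two pairs $(Y,\iota)$:
$$Y=I-S+\sum_{j=1}^m(I-J_{M_j}),\quad\iota=1\qquad\text{(any admissible steps)}, \tag{6}$$
$$Y=I-SQ,\quad\iota=0\qquad\text{(constant steps, }Q_n=Q). \tag{7}$$
In both cases $Y$ is monotone and Lipschitz, and it vanishes on $F$. The term containing $\iota$ in the next lemma accounts for the difference between the two exponents.

**Lemma 6.** *Let $p\in F$. The following hold with $K$ depending only on $m$, $\chi$ and the $\eta_j$.*

(i) *$r(x)^2\le K\langle Yx,x-p\rangle$ for all $x$. In particular, $Y^{-1}(0)=F$.*

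(ii) *Let $w\in H$ and $d=\|w-p\|$. There is $g\in H$ with $\|g\|\le d$ and the following property. For any $n$ and $x,z'\in H$, put $z=Q_nx$, $y=Sz'$ and*
$$\Delta=\big(\|x-p\|^2-\|z-p\|^2\big)+\big(\|z'-p\|^2-\|y-p\|^2\big).$$
*Then $e_n(x)^2\le K\Delta$, and*
$$\langle Yw,x-w\rangle\le\langle x-y,g\rangle+K\Delta+Kd\big(\|z-z'\|+\|Yw\|+\iota\,e_n(x)\big). \tag{8}$$

*Proof.* (i) In case (6), every summand of $Y$ is $\frac12$-ism and vanishes at $p$, which gives the claim. In case (7), Lemma 5(i) gives
$$2\langle Yx,x-p\rangle=\|Yx\|^2+\|x-p\|^2-\|SQx-p\|^2\ge\|Yx\|^2+e_n(x)^2/K. \tag{9}$$
It also gives $r(x)\le\|Yx\|+Ke_n(x)$, and the claim follows.

(ii) Both brackets in $\Delta$ are nonnegative, so $e_n(x)^2\le K\Delta$. For a nonexpansive $U$ and $a,b\in H$, expanding $\|Ua-Ub\|^2\le\|a-b\|^2$ gives
$$\langle b-Ub,a-b\rangle\le\tfrac12\big(\|a-p\|^2-\|Ua-p\|^2\big)+\langle a-Ua,p-Ub\rangle. \tag{10}$$

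In case (6), put $g=p-Sw$ and use (10) with $(U,a,b)=(S,z',w)$. Since $\|w-Sw\|\le2d$, replacing $z'$ by $x$ in the two inner products costs at most
$$3d\|x-z'\|\le3d\big(2e_n(x)+\|z-z'\|\big).$$
Adding Lemma 5(ii) for $j=1,\dots,m$ proves (8).

In case (7), put $g=p-SQw$ and $v=Qw-SQw$. Use (10) with $(Q,x,w)$ and with $(S,z',Qw)$. Since $x-w=(z'-Qw)+(x-z')+(Qw-w)$ and $p-Qw=g-v$, the sum of the two inequalities becomes
$$\langle Yw,x-w\rangle\le\tfrac12\Delta+\langle x-y,g\rangle+\langle z'-z,p-Qw\rangle+\langle v,Qw-w\rangle.$$
Here $\|p-Qw\|\le d$ and $v=Yw+(Qw-w)$. By (9), the last term is at most $K\langle Yw,w-p\rangle\le Kd\|Yw\|$. ∎

The next lemma is a standard selection argument (compare [8, 9]).

**Lemma 7.** *Let $D$ be closed and convex, and let $x^*\in\mathrm{VI}(\mathrm{VI}(D,A_1),A_2)$. Suppose that $0<\epsilon_k\to0$, that $d(w_k,D)=o(\epsilon_k)$, and that*
$$\langle(A_1+\epsilon_kG)w_k,w_k-p\rangle\le0\qquad\forall p\in D. \tag{11}$$
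*Then $w_k\to x^*$.*

*Proof.* We have $\langle A_1w_k,w_k-x^*\rangle\ge\langle A_1x^*,w_k-x^*\rangle\ge-\|A_1x^*\|\,d(w_k,D)$. Thus (11) with $p=x^*$ gives
$$\mu\beta\|w_k-x^*\|^2\le-\langle Gx^*,w_k-x^*\rangle+o(1).$$
So $(w_k)$ is bounded, and its weak cluster points lie in $D$. By (11) and monotonicity, $\limsup_k\langle A_1p,w_k-p\rangle\le0$ for all $p\in D$. Lemma 2(iii) places the cluster points in $\mathrm{VI}(D,A_1)$. The right-hand side above therefore has nonpositive upper limit. ∎

For $t,\epsilon>0$, let $w(t,\epsilon)$ be the unique zero of $Y+t(A_1+\epsilon G)$. Let $w(0,\epsilon)$ be the unique point of $\mathrm{VI}(F,A_1+\epsilon G)$.

**Lemma 8.** *Suppose that Problem I has the solution $x^*$.*

(i) *$w(t,\epsilon)\to w(0,\epsilon)$ as $t\to0$, and $w(0,\epsilon)\to x^*$ as $\epsilon\to0$.*

(ii) *Suppose that $d(x,F)^q\le c\,r(x)$ near $x^*$, where $q\ge1$. Let $\epsilon_k,t_k>0$ satisfy $\epsilon_k\to0$ and $t_k^{1/(2q-1)}=o(\epsilon_k)$. Then $w(t_k,\epsilon_k)\to x^*$ and $d(w(t_k,\epsilon_k),F)=O(t_k^{1/(2q-1)})$.*

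*Proof.* (i) Put $w=w(t,\epsilon)$ and $\bar w=w(0,\epsilon)$. Since $\langle Yw,w-\bar w\rangle\ge0$,
$$\epsilon\mu\beta\|w-\bar w\|^2\le-\langle(A_1+\epsilon G)\bar w,w-\bar w\rangle.$$
Hence $w$ stays bounded and $Yw\to0$ as $t\to0$. All weak cluster points then lie in $F$, and the same inequality gives $w\to\bar w$. The second limit follows from Lemma 7.

(ii) Let $\mathcal B$ be a closed ball centered at $x^*$ on which the error bound holds, and put $D=F\cap\mathcal B$. Clearly $x^*\in\mathrm{VI}(D,A_1)$. If $u\in\mathrm{VI}(D,A_1)$, then $(u+x^*)/2$ belongs to this set and to the interior of $\mathcal B$, hence to $\mathrm{VI}(F,A_1)$. Therefore $\langle A_2x^*,u-x^*\rangle\ge0$. This shows that $x^*\in\mathrm{VI}(\mathrm{VI}(D,A_1),A_2)$.

Let $w_k$ be the point of $\mathrm{VI}(\mathcal B,Y+t_k(A_1+\epsilon_kG))$. It satisfies (11). The point $p_k=P_Fw_k$ lies in $\mathcal B$. With $d_k=\|w_k-p_k\|$, Lemma 6(i) gives
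$$d_k^{2q}\le K\langle Yw_k,w_k-p_k\rangle\le Kt_kd_k.$$
Thus $d_k=O(t_k^{1/(2q-1)})=o(\epsilon_k)$, and $w_k\to x^*$ by Lemma 7. For large $k$ the point $w_k$ is interior to $\mathcal B$, so $w_k=w(t_k,\epsilon_k)$. ∎

Given $\delta>0$ and an index $k$, let $k'$ be the least integer with $\sum_{n=k}^{k'-1}\alpha_n\ge\delta$. We call $\{k,\dots,k'\}$ the *$\delta$-window* at $k$.

**Lemma 9.** *Assume (P1) and (P2). There are $\delta_0\in(0,1]$ and $K$ such that, for every $\delta\le\delta_0$ and all large $k$, we have $\sum_{n=k}^{k'-1}\alpha_n\le2\delta$ and, on the $\delta$-window at $k$,*
$$\rho_n/\rho_k,\ \alpha_n/\alpha_k\in[\tfrac12,2],\qquad|\varepsilon_k/\varepsilon_n-1|\le K\delta.$$
*The total variations of $(\rho_n)$ and $(\alpha_n)$ on the window are at most $K\rho_k$ and $K\alpha_k$.*

*Proof.* The first bound holds once $\sup_{n\ge k}\alpha_n\le\delta$. By (P2), the total variations of $\log\rho_n$ and $\log\alpha_n$ on the window are then at most $K_1\delta$, with $K_1$ fixed. Take $\delta_0=\min\{1,(\log2)/K_1\}$. ∎

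## 3. Main Results

Index the coordinates of $H^N$ by the integers modulo $N$, and define
$$(\mathbf S\mathbf x)_{i+1}=S_{[i+1]}x_i.$$
This map is nonexpansive. All other operators act on $H^N$ coordinatewise. A *cycle* is an element of the closed convex set
$$\mathcal Z=\mathrm{Fix}(\mathbf S)\cap E^N=\{\mathbf c:\ c_i\in E,\ c_{i+1}=S_{[i+1]}c_i\ \text{ for all } i\}.$$
The constant cycles correspond to the points of $F$, and $\mathcal Z=F$ when $N=1$.

We say that an *error bound of order $q\ge1$* holds at $\mathbf c^*\in\mathcal Z$ if, for some $c>0$ and all $\mathbf x$ near $\mathbf c^*$,
$$d(\mathbf x,\mathcal Z)^q\le c\Big(\|\mathbf x-\mathbf S\mathbf x\|+\sum_{j=1}^m\|\mathbf x-J_{M_j}\mathbf x\|\Big). \tag{12}$$

The following theorem does not require the $S_i$ to have a common fixed point.

**Theorem 10.** *Let the data be as in Problem I. Assume $\mathrm{VI}(\mathcal Z,A_1)\ne\emptyset$, and let $\mathbf c^*$ be the unique element of $\mathrm{VI}(\mathrm{VI}(\mathcal Z,A_1),A_2)$. There is a nondecreasing function $\omega:(0,\infty)\to(0,1]$, depending only on the data and $\mu$, with the following property.*

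*Let $(x_n)$ be generated by (1) from any $x_0\in H$, with admissible inner steps and with parameters satisfying (P1) and (P2). Then $\|x_n-c_n^*\|\to0$ in each of the following cases:*

(a) *$\rho_n\le\omega(\alpha_n/\rho_n)$ for all large $n$;*

(b) *an error bound of order $q$ holds at $\mathbf c^*$, and $\rho_n^{(4q-2)/(4q-3)}=o(\alpha_n)$;*

(c) *an error bound of order $q$ holds at $\mathbf c^*$, the inner steps are constant, and $\rho_n^{2q/(2q-1)}=o(\alpha_n)$.*

*Parameters satisfying (P1), (P2) and (a) always exist.*

*Proof.* The argument has six steps.

*Step 1. It suffices to treat $N=1$.*

Run (1) in $H^N$ with the single mapping $\mathbf S$, starting from $(x_0,\dots,x_0)$. By induction, coordinate $n$ of the $n$th iterate is $x_n$. The feasible set of this problem is $\mathcal Z$, its solution is $\mathbf c^*$, and its residual (5) is the bracket in (12).

So let $N=1$ and write $x^*$ for $\mathbf c^*$. After discarding finitely many indices, we may assume that $\alpha_n\le\rho_n\le1$ and that $I-\rho_nA_1$ is nonexpansive. We use the pair (6) in cases (a) and (b), and the pair (7) in case (c).

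*Step 2. There are $t_k,\hat\varepsilon_k>0$ such that $w_k=w(t_k,\hat\varepsilon_k)$ and $d_k=d(w_k,F)$ satisfy*
$$w_k\to x^*,\qquad\frac{\hat\varepsilon_k}{\varepsilon_k}\to1,\qquad\frac{\rho_k}{t_k}\to0,\qquad\rho_k+d_k+\iota\,\frac{\rho_kd_k^2}{t_k^2}=o(\varepsilon_k). \tag{13}$$

By Lemma 8(i), applied with (6), there is a decreasing sequence $\vartheta_l\in(0,1/l]$ with
$$\|w(\vartheta_l,1/l)-w(0,1/l)\|\le l^{-2}.$$
Define $\omega(\epsilon)=\vartheta_{\lceil1/\epsilon\rceil}^2$. In case (a), take $l=\lceil1/\varepsilon_k\rceil$, $t_k=\vartheta_l$ and $\hat\varepsilon_k=1/l$. Then $d_k\le l^{-2}$, and $\rho_k\le t_k^2\le l^{-2}$ for large $k$. Together with Lemma 8(i), this gives (13).

Put $\nu=4q-3$ in case (b) and $\nu=2q-1$ in case (c). The hypothesis says that $\rho_k^{1/\nu}=o(\varepsilon_k)$. Hence $h_k=(\varepsilon_k\rho_k^{1/\nu})^{1/2}$ satisfies $h_k=o(\varepsilon_k)$ and $\rho_k=o(h_k^\nu)$. Take $t_k=h_k^{2q-1}$ and $\hat\varepsilon_k=\varepsilon_k$.

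Lemma 8(ii) gives $w_k\to x^*$ and $d_k=O(h_k)$. Since $\nu\ge2q-1\ge1$, we have $\rho_k=o(t_k)$ and $\rho_k=o(\varepsilon_k)$. In case (b), moreover,
$$\rho_kd_k^2/t_k^2=o\big(h_k^{(4q-3)+2-(4q-2)}\big)=o(h_k).$$
So (13) holds.

*Step 3. A one-step estimate holds near $x^*$.*

Fix $\delta\le\delta_0$, let $k$ be large, and work on the $\delta$-window at $k$. Write $w,t,d,\hat\varepsilon$ for $w_k,t_k,d_k,\hat\varepsilon_k$. Put $p=P_Fw$, and take $g$ from Lemma 6(ii). Below, $K$ is independent of $\delta$, $k$ and $n$. The symbol $o(1)$ refers to $k\to\infty$ with $\delta$ fixed, uniformly on the window.

Let $(x'_n)_{n\ge k}$ be the orbit of (1), with the same parameters and inner steps, that starts at $x_k'=p$. Put $s_n=\|x_n'-p\|$ and
$$b_n=2(\rho_n/t)g+2\alpha_nGw.$$
We claim that, if $k\le n<k'$ and $s_n\le1$, then
$$s_{n+1}^2\le s_n^2+\langle x_n'-x_{n+1}',b_n\rangle+K\delta\alpha_ns_n+o(1)\alpha_n. \tag{14}$$

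Write $x=x_n'$, $z=Q_nx$, $z'=z-\rho_nA_1z$, $y=Sz'$ and $e=e_n(x)$. These points, as well as $x'_{n+1}$ and $w$, lie in a fixed bounded set. With $\Delta$ as in Lemma 6, expanding the squares gives
$$s_{n+1}^2\le s_n^2-\Delta-2\rho_n\langle A_1z,z-p\rangle-2\alpha_n\langle Gy,y-p\rangle+K\rho_n^2.$$
By monotonicity, and since $\|w-p\|=d$ and $\|x-z\|\le2e$,
$$\langle A_1z,z-p\rangle\ge\langle A_1w,x-w\rangle-K(d+e),$$
$$\langle Gy,y-p\rangle\ge\langle Gw,x-w\rangle-\langle Gw,x-y\rangle-Kd.$$
The definition of $w$ gives
$$\rho_nA_1w+\alpha_nGw=-(\rho_n/t)Yw+(\alpha_n-\hat\varepsilon\rho_n)Gw.$$
By Lemma 9 and (13), $|\alpha_n-\hat\varepsilon\rho_n|\le K\delta\alpha_n$ for large $k$. Consequently
$$s_{n+1}^2\le s_n^2-\Delta+\frac{2\rho_n}t\langle Yw,x-w\rangle+2\alpha_n\langle Gw,x-y\rangle+K\delta\alpha_ns_n+K\rho_n(d+e+\rho_n).$$

Now insert (8), using $\|Yw\|\le Kt$ and $\|z-z'\|\le K\rho_n$. Since $\rho_n/t=o(1)$, the term $K(\rho_n/t)\Delta$ is eventually at most $\Delta/2$. We obtain
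$$s_{n+1}^2\le s_n^2-\frac\Delta2+K\Big(\rho_n+\iota\frac{\rho_nd}t\Big)e+\langle x-y,b_n\rangle+K\delta\alpha_ns_n+K\rho_n(d+\rho_n).$$
Because $e^2\le K\Delta$, the second and third terms on the right add up to at most $K(\rho_n^2+\iota\rho_n^2d^2/t^2)$. By (13) and Lemma 9, this quantity and the last term are $o(1)\alpha_n$. Finally, $\|y-x'_{n+1}\|\le K\alpha_n$ and $\|b_n\|=o(1)$. This proves (14).

*Step 4. For small $\delta$ and large $k$, we have $s_n\le K\delta^2$ on the whole window.*

By Lemma 9, on the window,
$$\max\|b_n\|+\sum\|b_{n+1}-b_n\|\le K(\rho_kd/t+\alpha_k)=o(1).$$
Let $K_2$ be the constant in (14), and take $\delta$ so small that $3K_2\delta^2\le1$. Suppose that $s_i\le3K_2\delta^2$ for $k\le i\le n$, where $n<k'$. Add (14) over these indices and sum the inner products by parts. Since $s_k=0$,
$$s_{n+1}^2\le K_2\delta\cdot2\delta\cdot3K_2\delta^2+o(1)\le9K_2^2\delta^4$$
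for large $k$. The claim follows by induction.

*Step 5. We have $x_n\to x^*$.*

The $n$th step of (1) is a $(1-\tau\alpha_n)$-Lipschitz map. Compare $(x_n)$ with $(x_n')$, and use $P_Fw_k\to x^*$. For large $k$ and $k\le n\le k'$, this gives
$$\|x_n-x^*\|\le\exp\Big(-\tau\sum_{i=k}^{n-1}\alpha_i\Big)\|x_k-x^*\|+K\delta^2.$$
At $n=k'$ the exponential is at most $e^{-\tau\delta}$. Iterating over consecutive windows yields
$$\limsup_n\|x_n-x^*\|\le K\delta^2\Big(1+\frac1{1-e^{-\tau\delta}}\Big).$$
The right-hand side tends to $0$ as $\delta\to0$.

*Step 6. Condition (a) can be met.*

Take $\rho_n=(n+1)^{-1/2}$. Since $\omega>0$, there is a positive nonincreasing sequence $\epsilon'_n\to0$ with $\rho_n\le\omega(\epsilon_n')$ for large $n$. Put
$$\varepsilon_n=\max_{i\le n}\epsilon_i'\sqrt{\frac{i+1}{n+1}},\qquad\alpha_n=\varepsilon_n\rho_n.$$
Then $\epsilon_n'\le\varepsilon_n\to0$, $\ \sqrt{(n+1)/(n+2)}\le\varepsilon_{n+1}/\varepsilon_n\le1$, and $\alpha_n\ge\epsilon_0'/(n+1)$. Hence (P1), (P2) and (a) hold. ∎

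We next decide when $\mathbf c^*$ solves Problem I. Call the constraints *centered* if the barycenter $\bar c=\frac1N\sum_ic_i$ of every cycle $\mathbf c\in\mathcal Z$ belongs to $F$.

**Theorem 11.** *Let $F\ne\emptyset$.*

(i) *Suppose that the constraints are centered and that Problem I has the solution $x^*$. Then $\mathrm{VI}(\mathcal Z,A_1)\neq\emptyset$ and $\mathbf c^*=(x^*,\dots,x^*)$. Hence $x_n\to x^*$ in each case of Theorem 10.*

(ii) *If the constraints are not centered, there are $A_1,A_2$ for which Problem I is solvable but no orbit of (1) converges to its solution. This holds for all admissible inner steps and all parameters satisfying (P1) and (P2).*

*Proof.* (i) Put $\mathbf x^*=(x^*,\dots,x^*)$. For $\mathbf c\in\mathcal Z$ and $l=1,2$,
$$\langle A_l\mathbf x^*,\mathbf c-\mathbf x^*\rangle=N\langle A_lx^*,\bar c-x^*\rangle. \tag{15}$$
Since $\bar c\in F$, the case $l=1$ shows that $\mathbf x^*\in\mathrm{VI}(\mathcal Z,A_1)$.

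Let $\mathbf c\in\mathrm{VI}(\mathcal Z,A_1)$. Testing Lemma 2(iii) with constant cycles gives $\langle A_1p,\bar c-p\rangle\le0$ for all $p\in F$. Hence $\bar c\in\mathrm{VI}(F,A_1)$, and (15) is nonnegative for $l=2$. Thus $\mathbf c^*=\mathbf x^*$.

(ii) Choose a cycle with $\bar c\notin F$, and put $A_1=0$ and $A_2x=x-\bar c$. Then $x^*=P_F\bar c\ne\bar c$. Suppose that $x_n\to x^*$. Then $y_n\to x^*$, and $\|y_n-c_{n+1}\|\le\|x_n-c_n\|$. Therefore
$$\|x_{n+1}-c_{n+1}\|^2\le\|x_n-c_n\|^2-2\mu\alpha_n\langle x^*-\bar c,x^*-c_{n+1}\rangle+o(\alpha_n).$$
Since $\alpha_{n+1}/\alpha_n\to1$, each full period lowers $\|x_n-c_n\|^2$ by at least $2\mu N\alpha_n(\|x^*-\bar c\|^2-o(1))$. This contradicts $\sum\alpha_n=\infty$. ∎

Under (H2) every cycle is constant, so the constraints are centered. The converse fails. For example, let $N=2$ and $S_i=2P_{C_i}-I$ for closed convex sets $C_1,C_2$. Every cycle has $\bar c=P_{C_1}c_0=P_{C_2}c_1$, which lies in $C_1\cap C_2\cap E=F$. Yet (H2) fails whenever $C_1,C_2$ are subspaces with $C_1^\perp\cap C_2^\perp\ne\{0\}$.

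The next theorem shows that the parameter conditions in Theorem 10(b) and (c) cannot be weakened.

**Theorem 12.** *Let $q\ge1$, and let $(\alpha_n)$ and $(\rho_n)$ satisfy (P1) and (P2).*

(i) *Suppose that $\rho_n^{(4q-2)/(4q-3)}$ is not $o(\alpha_n)$. Then there are a solvable instance of Problem I with $N=1$, having an error bound of order $q$ at $x^*$, and admissible inner steps of period two, such that no orbit of (1) with $\mu=1$ converges to $x^*$.*

(ii) *If $\rho_n^{2q/(2q-1)}$ is not $o(\alpha_n)$, the same holds with constant inner steps.*

*Proof.* Put $\nu=4q-3$ in (i) and $\nu=2q-1$ in (ii). There is $\Lambda>0$ such that $\alpha_n\le\Lambda\rho_n^{1+1/\nu}$ for infinitely many $n$. We shall choose indices $n_1<n_2<\cdots$ among these. With $\delta=\delta_0$ from Lemma 9, put
$$K_0=32+200\Lambda/\delta,\qquad c_0=\frac1{192K_0^\nu},\qquad h_k=K_0\rho_{n_k}^{1/\nu}.$$

In each example, the first two coordinates of a point are real numbers $\sigma$ and $\ell$, and $\mathbf e$ is the unit vector of the $\ell$-axis. We take $A_1\equiv-\mathbf e$ and $A_2=I$. The set $F$ will be the segment $0\le\sigma\le1$ of the $\sigma$-axis. Thus $\mathrm{VI}(F,A_1)=F$ and $x^*=0$. By convexity,
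$$\|(1-\alpha)y-w\|^2\le\|y-w\|^2+2\alpha\qquad\text{if }\|w\|^2\le2,\ 0\le\alpha\le1. \tag{16}$$

*Step 1. Let $k$ be large, and let $C_k>0$ satisfy $16C_k\rho_{n_k}\le h_k$. Then no nonnegative numbers $V_n$ with $V_{n_k}\le4$ satisfy*
$$V_{n+1}\le V_n-\tfrac12\rho_nh_k+12c_0h_k^{\nu+1}+C_k\rho_n^2+2\alpha_n \tag{17}$$
*throughout the $\delta$-window at $n_k$.*

On this window Lemma 9 gives
$$12c_0h_k^\nu\le\frac{\rho_n}8,\qquad C_k\rho_n\le\frac{h_k}8,\qquad\alpha_n\le\frac{4\Lambda}{K_0}\rho_nh_k\le\frac\delta{50}\rho_nh_k.$$
So (17) implies $V_{n+1}\le V_n-\rho_nh_k/8\le V_n-6\alpha_n/\delta$. The total decrease would be at least $6$, which is impossible.

*Step 2. The theorem holds for $q=1$.*

Here $\nu=1$ in both parts. Let $H=\mathbb R^2$, $C=[0,1]\times\mathbb R$ and $S=I$. Use one GMEP, with step size $1$, $\Theta=0$, $B=0$ and the convex function
$$\varphi(\sigma,\ell)=\frac{c_0\ell^2}{\sigma+c_0}.$$
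Take the other constraints trivial: $R$ is the normal cone operator of $C$, $B=0$ and $f=0$. Then $Q_n=Q$ is the proximal map of $\varphi$ on $C$.

For $u=Qx$ we have
$$\tfrac12c_0\ell(u)^2\le\varphi(u)\le\langle x-u,u-P_Fu\rangle\le\|x-u\|\,|\ell(u)|.$$
Hence $d(x,F)\le(1+2/c_0)\|x-u\|$, which is an error bound of order $1$.

Suppose that $x_n\to0$, and put $u_n=Qx_n$. Eventually $\sigma(u_n)\le c_0$, so $2\varphi(u_n)\ge\ell(u_n)^2$. For $w=(1,h_k)$, the proximal inequality gives
$$\|u_n-w\|^2\le\|x_n-w\|^2-\ell(u_n)^2+2c_0h_k^2.$$
Now $x_{n+1}=(1-\alpha_n)(u_n+\rho_n\mathbf e)$. By (16) and $2\rho_n\ell-\ell^2\le\rho_n^2$, the numbers $V_n=\|x_n-w\|^2$ satisfy (17) with $C_k=2$ when $k$ is large. Also $V_{n_k}\le4$ and $32\rho_{n_k}\le h_k$. This contradicts Step 1.

*Step 3. Construction for $q>1$.*

Let $C=H=\mathbb R^2\oplus\ell^2(\mathbb C\times\mathbb R)$, regarded as a real Hilbert space, with points $(\sigma,\ell,(z_k,\zeta_k)_{k\ge1})$. Put
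$$\theta_k=c_0h_k^{q-1},\qquad\phi_k=\tfrac12\arcsin\theta_k^2.$$
When $\theta_k\le\frac12$, the intermediate value theorem gives $\omega_k\in(0,\theta_k^2]$ with
$$\frac{\omega_k}{1+2\omega_k^2}=\tan\phi_k.$$
Indeed, the left side is at least $\frac89\theta_k^2$ at $\omega_k=\theta_k^2$, while $\tan\phi_k\le\frac23\theta_k^2$. Put
$$\chi_j=1-(1+\omega_j^2)^{-2},\qquad C_k=1+\sum_{j<k}\chi_j^{-1}.$$
Since $\nu>1$, the $n_k$ can be chosen recursively so that $h_1\le\frac12$, $h_{k+1}\le h_k/2$ and $16C_k\rho_{n_k}\le h_k$.

Let $S$ leave $\sigma$ and $\ell$ unchanged and act on block $k$, with $\theta=\theta_k$, by
$$(a+\mathrm ib,\zeta)\mapsto\Big(\frac{a+\theta^2|b|}{\sqrt{1+\theta^2}}-\mathrm i\sqrt{1-\theta^2}\,b,\ \ \frac{\the(a-|b|)}{\sqrt{1+\theta^2}}\Big),$$
where the last numerator is $\theta\,(a-|b|)$. This is the nonexpansive fold $(a,b,\zeta)\mapsto(a,-\sqrt{1-\theta^2}\,b,\theta|b|)$ followed by an orthogonal map. Hence $S$ is nonexpansive. On block $k$ it is positively homogeneous, and
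$$(e^{\pm\mathrm i\pi/4},0)\mapsto(e^{\mp\mathrm i(\pi/4-\phi_k)},0). \tag{18}$$

Since $\sum h_k<\infty$, the set
$$D=\Big\{0\le\sigma\le1,\quad\zeta_k=0\text{ and }|z_k|\le h_k\sigma\ \ \forall k,\quad0\le\ell\le\sum_k\operatorname{Re}z_k\Big\}$$
is closed and convex. Use one GMEP, with $\Theta=\varphi=0$, $B=I-P_D$ and step size $1$. Its step is $P_D$. Take $f=0$. Add two inclusions with $B=0$ and operators $R$ and $-R$, where the skew linear operator $R$ multiplies each $z_k$ by $\mathrm i\omega_k$ and annihilates the other coordinates. Then $F$ is the required segment.

In (i), the two inclusions use the step sizes $(1,2)$ for even $n$ and $(2,1)$ for odd $n$. Together they multiply $z_k$ by
$$\xi_k=\big[(1+\mathrm i\omega_k)(1-2\mathrm i\omega_k)\big]^{-1}$$
for even $n$, and by $\overline{\xi_k}$ for odd $n$. Here $\arg\xi_k=\phi_k$ and $1-3\theta_k^4\le|\xi_k|\le(1+\omega_k^2)^{-1}$. In (ii), the step sizes are $(1,1)$, and the multiplier is $(1+\omega_k^2)^{-1}$. Write $Q_n=L_nP_D$, where $L_n$ is this linear map.

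*Step 4. An error bound of order $q$ holds.*

Let $r=r(x)\le1$ and $u=P_Dx$. The resolvent of $I-P_D$ is $(I+P_D)/2$. Hence $\|x-u\|\le2r$ and $\|u-Su\|\le4r$.

Write block $k$ of $u$ as $(a+\mathrm ib,0)$. The formula for $S$ gives $|b|\le4r$ and $\big|a-|b|\big|\le5r/\theta_k$. Thus $|z_k(u)|\le\min\{h_k,9r/\theta_k\}$, and
$$d(x,F)\le2r+2\sum_k\min\Big\{h_k,\frac{9r}{c_0h_k^{q-1}}\Big\}\le Kr^{1/q}.$$
For the last inequality, split the sum according to whether $h_k\le r^{1/q}$. Both parts are dominated by geometric series because $q>1$.

*Step 5. No orbit converges to $0$.*

Let $\Pi$ be the orthogonal projection that sets every $\zeta_k$ to zero. Put $U_n=\Pi SL_n$ and $u_n=P_Dx_n$. Since $P_D=P_D\Pi$,
$$u_{n+1}=P_D\big[(1-\alpha_n)(U_nu_n+\rho_n\mathbf e)\big]. \tag{19}$$
The map $U_n$ leaves $\sigma$ and $\ell$ unchanged. On each coordinate $z_j$ it acts as a $(1+\omega_j^2)^{-1}$-Lipschitz map fixing $0$.

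Fix $k$. Define $w_n\in D$ by $\sigma=1$, $\ell=h_k/2$ and
$$z_k=h_k\exp\big((-1)^n\mathrm i(\pi/4-\phi_k)\big)\ \text{ in (i)},\qquad z_k=h_k\ \text{ in (ii)},$$
with all other coordinates zero. Then $\|w_n\|^2\le2$.

In (i), the alternating rotations cancel the angular drift in (18). So $U_nw_n$ is obtained from $w_{n+1}$ by multiplying $z_k$ by $|\xi_k|\ge1-3\theta_k^4$. In (ii), the corresponding factor is $(1+\omega_k^2)^{-1}(1+\theta_k^2)^{-1/2}\ge1-\theta_k^2$. In both cases,
$$\|U_nw_n-w_{n+1}\|\le3c_0h_k^\nu.$$
The $z_k$-coordinates of $U_nu_n$, $U_nw_n$ and $w_{n+1}$ have modulus at most $h_k$. Estimating block by block, we get
$$\|U_nu_n-w_{n+1}\|^2\le\|u_n-w_n\|^2-\sum_{j<k}\chi_j|z_j(u_n)|^2+12c_0h_k^{\nu+1}. \tag{20}$$

Suppose that $x_n\to0$. Then $u_n\to0$, so eventually $\sigma(u_n)\le\frac18$. The definition of $D$ then gives
$$\ell(u_n)\le\sum_{j<k}|z_j(u_n)|+h_k/4.$$
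Adding $\rho_n\mathbf e$ to $U_nu_n$ changes the left side of (20) by $2\rho_n(\ell(u_n)-h_k/2)+\rho_n^2$. Also $2\rho_n|z_j|-\chi_j|z_j|^2\le\rho_n^2/\chi_j$. By (16), (19) and (20), the numbers $V_n=\|u_n-w_n\|^2$ satisfy (17) for all $n\ge n_k$ when $k$ is large. Moreover $V_{n_k}\le4$. This contradicts Step 1. ∎

Restricting Theorems 10 and 11 to Bauschke's condition gives the direct counterpart of [1, Theorem 18].

**Corollary 13.** *Assume (H2) and $\mathrm{VI}(F,A_1)\ne\emptyset$. Let the inner steps be admissible, and let (P1) and (P2) hold. Then $x_n\to x^*$ under condition (a) of Theorem 10. The same is true if $\rho_n^{(4q-2)/(4q-3)}=o(\alpha_n)$ and, for $x$ near $x^*$,*
$$d(x,F)^q\le c\Big(\|x-S_N\cdots S_1x\|+\sum_j\|x-J_{M_j}x\|\Big).$$

*Proof.* Only (12) needs checking. Put $s=\sum_i\|x_{i+1}-S_{[i+1]}x_i\|$. Then $\|x_0-S_N\cdots S_1x_0\|\le s$ and $\|x_i-P_Fx_0\|\le d(x_0,F)+s$ for all $i$. Apply the assumed bound at $x_0$. ∎

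For power-law parameters, Theorems 10 and 12 give a complete answer.

**Corollary 14.** *Let $\rho_n=(n+1)^{-a}$ and $\alpha_n=(n+1)^{-b}$, where $0<a<b\le1$. Scheme (1) converges to $x^*$ for all solvable centered problems with an error bound of order $q$ at the solution, and for all admissible inner steps, if and only if*
$$\frac ba<\frac{4q-2}{4q-3}.$$
*If only constant inner steps are allowed, the exact condition is $b/a<2q/(2q-1)$.*

One schedule serves for all values of $q$, so the error bound need not be checked for semialgebraic constraints.

**Corollary 15.** *Let $H$ be finite-dimensional, let the $S_i$ and $M_j$ have semialgebraic graphs, and assume $\mathrm{VI}(\mathcal Z,A_1)\ne\emptyset$. Take $\rho_n=(n+2)^{-1/2}$ and $\alpha_n=\rho_n/\log(n+2)$. Then $\|x_n-c_n^*\|\to0$ for all admissible inner steps. If Problem I is solvable and the constraints are centered, then $x_n\to x^*$.*

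*Proof.* The distance $d(\cdot,\mathcal Z)$ and the bracket in (12) are continuous semialgebraic functions with the same zero set. By Łojasiewicz's inequality [19, Corollary 2.6.7], on a closed ball some power of the first is bounded by a multiple of the second. The parameters satisfy (P1), (P2) and the condition of Theorem 10(b) for every $q$. ∎

**Remark 16.** Let $v$ be the zero of $A_2$. Under (H4),
$$\|x_{n+1}-v\|\le(1-\tau\alpha_n)\|y_n-v\|\le(1-\tau\alpha_n)\|x_n-v\|+o(\alpha_n).$$
Hence $x_n\to v$. Thus [1, Theorem 18(d)] applies only when $x^*$ is the unconstrained zero of $A_2$. Corollary 13 has no such restriction.

In return, (P2) asks more regularity of $\alpha_n$ and $\rho_n$ than [1] does, and we keep the gradient-projection step size away from $0$ and $2/L$. The function $\omega$ in Theorem 10(a) is not explicit. The examples in Theorem 12 for $q>1$ are infinite-dimensional, and we do not claim that the exponents are exact in a fixed finite dimension.
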